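\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\kl}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\REG}{\mathrm{REG}}
\newcommand{\RTS}{\mathfrak{R}^{\mathrm{TS}}}
\newcommand{\ROPT}{\mathfrak{R}^{\mathrm{opt}}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\MISS}{\mathrm{MISS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tight Thompson Sampling Regret Bounds for Contextual Bandits beyond sub-Gaussian Rewards}
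\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gouverneur et al.\ showed that Thompson Sampling has Bayesian regret $O(\sqrt{KTH})$ in contextual bandits with $K$ actions, horizon $T$, prior entropy $H$, and sub-Gaussian rewards. We show that no heavier tail allows this bound. First, for an arbitrary integrable bound on the tail of the rewards, we determine the worst-case regret of Thompson Sampling and that of the best policy, up to universal constants, when $\log(KT)\le H\le T/K$. Then, we deduce two thresholds: Thompson Sampling has regret $O(\sqrt T)$ if and only if the tail is sub-Gaussian, and some policy does if and only if it is sub-exponential. Finally, we compute the rates for exponential tails and for bounded moments. With a bounded second moment they are $T^{3/4}$ for Thompson Sampling and $T^{2/3}$ for the best policy, up to logarithms. Mixing Thompson Sampling with uniform exploration attains the optimal rate for every tail.
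\end{abstract}

\section{Introduction}

In a contextual bandit, an agent repeatedly sees a context, picks one of $K$ actions, and observes the reward of that action alone~\cite{langford}. The reward distributions depend on an unknown parameter $\Theta$. The agent is judged by its \emph{regret} over $T$ rounds against an agent who knows $\Theta$.

\emph{Thompson Sampling} (TS)~\cite{thompson} plays each action with its posterior probability of being optimal. Building on the information ratio of Russo and Van Roy~\cite{russo}, Neu et al.~\cite{neu} bounded its Bayesian regret by $O(\sqrt{KT\,\ent(\Theta)})$ for binary rewards. Gouverneur, Rodr\'iguez-G\'alvez, Oechtering, and Skoglund~\cite{gouverneur} extended the bound to sub-Gaussian rewards, and replaced the entropy $\ent(\Theta)$ by the information that TS collects. Lower bounds for bounded rewards leave at most logarithmic room in the dependence on $K$, $T$, and the entropy~\cite{agarwal,shufaro}. We ask how much room there is in the sub-Gaussian assumption.

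Earlier work suggests that there is a lot. A second moment is enough for regret $\tilde O(\sqrt T)$ in bandits without contexts~\cite{bubeck}, in prediction with expert advice~\cite{shibukawa}, and in contextual bandits with bounded mean rewards and bounded eluder dimension~\cite{ye}. A rate of $T^{2/3}$ appears in~\cite{genalti}, but as the price of not knowing the moment parameters. TS itself has been analyzed with stable noise~\cite{dubey} and with Gaussian priors on linear models~\cite{neu,zhu}. To our knowledge, the regret was not known when the mean rewards, as functions of the context and the parameter, may themselves be heavy-tailed.

In this paper, we show that there is no room at all. The intuition comes from rare, predictable jackpots. Suppose that an action pays $s^{-1/2}$ on an unknown fraction $s$ of the contexts and nothing elsewhere, so that its second moment is one. TS tries it with probability about $s$, and so sees a jackpot about once in $s^{-2}$ rounds. With $s=T^{-1/2}$ it learns almost nothing and loses $T^{3/4}$. A policy that explores on purpose needs only about $1/s$ trials, but it pays for each of them.

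Our contributions are the following.
\begin{itemize}
\item Upper bounds for TS, and for TS mixed with uniform exploration, under an arbitrary integrable tail bound (Theorem~\ref{th:upper}). The tail bound is imposed under the prior only.
\item Lower bounds for TS and for all policies that match these up to universal constants, for every tail (Theorem~\ref{th:lower}).
\item An example showing that sub-Gaussianity is also necessary in the formulation of~\cite{gouverneur}, where the tail condition is centered and holds after every history (Proposition~\ref{prop:history}).
\item The exact tail thresholds for $\sqrt T$ regret, the rates in Table~\ref{tab:rates}, and the corresponding frequentist minimax rates (Section~\ref{sec:applications}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Order of the worst-case regret for $\log(KT)\le H\le T/K$, where $\tilde H=H/\log(KT/H)$.}
\label{tab:rates}
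\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Rewards & Thompson Sampling & Best policy\\
\midrule
Sub-Gaussian & $\sqrt{KTH}$ & $\sqrt{KTH}$\\
Sub-exponential & $\sqrt{KTH\log(KT/H)}$ & $\sqrt{KTH\log K}$\\
Moment of order $q>1$ & $K^{1/q}\,T\,(K\tilde H/T)^{\frac{q-1}{2q}}$ & $K^{1/q}\,T\,(K\tilde H/T)^{\frac{q-1}{2q-1}}$\\
Second moment & $K^{3/4}T^{3/4}\tilde H^{1/4}$ & $K^{5/6}T^{2/3}\tilde H^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{General Notation}

Logarithms are natural and $[n]=\{1,\dots,n\}$. Entropy, mutual information, and relative entropy are denoted by $\ent$, $\mi$, and $\kl$. We write $P[f]=\int f\,dP$, and $U$ is always uniform on $(0,1)$. The relation $x\asymp y$ means that $x/y$ lies between two positive universal constants; in $\asymp_q$ they may depend on $q$. A random variable $Z\ge0$ is \emph{sub-Gaussian} if $\bE[e^{\lambda Z^2}]<\infty$ for some $\lambda>0$, and \emph{sub-exponential} if $\bE[e^{\lambda Z}]<\infty$ for some $\lambda>0$.

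\subsection{Problem Setting: Contextual Bandits with a Tail Envelope}

A problem $\Phi$ consists of a prior for $\Theta\in\cO$, a context distribution, $K\ge2$ actions, and a reward distribution for each context, action, and parameter. The contexts $X_1,\dots,X_T$ are i.i.d.\ and independent of $\Theta$. In round $t$, each action $a$ has a reward $R_t(a)$, drawn afresh from the distribution assigned to $(X_t,a,\Theta)$. A policy, which may be randomized and may depend on $\Phi$ and $T$, chooses $A_t$ from $X_t$ and the history $\cF_t=(X_i,A_i,R_i(A_i))_{i<t}$. We write $\bE_t$ and $\bP_t$ for conditioning on $(\cF_t,X_t)$.

\subsubsection{The Bayesian regret}
Let $A^\star_t$ maximize $\bE[R_t(a)\mid X_t,\Theta]$, with a fixed rule for ties. The regret of a policy $\varphi$ is
\[
\REG_\Phi(\varphi)=\bE\Big[\sum_{t=1}^T \big(R_t(A_t^\star)-R_t(A_t)\big)\Big].
\]

\subsubsection{Thompson Sampling and uniform exploration}
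For $\varepsilon\in[0,1/2]$, the policy $\varepsilon$-TS uses fresh randomness to play $a$ with probability
\[
(1-\varepsilon)\,\bP_t[A^\star_t=a]+\varepsilon/K .
\]
TS is the case $\varepsilon=0$, and its regret is denoted by $\REG^{\mathrm{TS}}_\Phi$.

\subsubsection{Tail envelopes}
Throughout, $Z\ge0$ is a random variable with $0<\bE[Z]<\infty$.

\begin{definition}\label{def:envelope}
A problem has \emph{envelope} $Z$ if $\bP[|R_1(a)|>z]\le\bP[Z>z]$ for all $a\in[K]$ and $z\ge0$. The worst-case regrets of TS and of the best policy are
\[
\RTS=\sup_\Phi\REG^{\mathrm{TS}}_\Phi,\qquad \ROPT=\sup_\Phi\inf_\varphi\REG_\Phi(\varphi),
\]
where $\Phi$ ranges over the problems with $K$ actions, envelope $Z$, and a discrete prior with $\ent(\Theta)\le H$.
\end{definition}

The probability in this definition is over the parameter, the context, and the noise. No posterior is involved.

We describe $Z$ by three functions of $s\in(0,1]$:
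\[
v(s)=\inf\{z\ge0:\bP[Z>z]\le s\},\qquad G(s)=\int_0^s v(y)\,dy,\qquad M(s)=\frac{G(s)}{s}.
\]
Thus $M(s)$ is the mean of the top fraction $s$ of the values of $Z$. For $z\ge0$ we have $v(s)>z$ if and only if $s<\bP[Z>z]$. Hence $v(U)$ is distributed as $Z$, and
\begin{equation}\label{eq:top}
\bE[v(sU)]=M(s),\qquad \bP[v(sU)>z]\le\bP[Z>z]/s.
\end{equation}
The functions $G$ and $M$ are positive and continuous, $G$ is non-decreasing, and $v$ and $M$ are non-increasing. Also, $v\le M$ and $G\le\bE[Z]\le M$. Put $B_K=M(1/K)$. In a problem with envelope $Z$,
\begin{equation}\label{eq:max}
\bE\big[\max_a|R_t(a)|\big]\le v(1/K)+K\,\bE\big[(Z-v(1/K))_+\big]=B_K,
\end{equation}
so every policy has regret at most $2B_KT$.

\begin{definition}
For $B\in\{B_K,\infty\}$ and $h>0$, let $b(s)=\min\{M(s),B\}$ and
\[
\gamma_B(s)=\frac{M(s)\,b(s)}{\log\big(e\,b(s)/G(s)\big)},\qquad
\Psi_B(h)=\sup_{0<s\le1}\min\Big\{G(s),\sqrt{h\,\gamma_B(s)}\Big\}.
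\]
\end{definition}

The logarithm is at least one, $\gamma_B$ is continuous, and $\gamma_B(1)=\bE[Z]^2$. Moreover,
\[
\gamma_\infty(s)=\frac{M(s)^2}{\log(e/s)},\qquad\text{and}\qquad \gamma_{B_K}(s)=\gamma_\infty(s)\ \text{ for } s\ge1/K.
\]

\section{Main results}

In this section we write $h=H/(KT)$. Theorems~\ref{th:upper} and~\ref{th:lower} together show that, for every envelope $Z$,
\begin{equation}\label{eq:main}
\RTS\asymp KT\,\Psi_\infty(h)\qquad\text{and}\qquad\ROPT\asymp KT\,\Psi_{B_K}(h)
\end{equation}
whenever
\begin{equation}\label{eq:range}
\log(KT)\le H\le T/K\qquad\text{and}\qquad T\ge2^{16}.
\end{equation}
The constants do not depend on $Z$. The restriction $H\le T/K$ is the range in which $\sqrt{KTH}\le T$. Section~\ref{sec:history} then treats tail conditions that hold after every history.

\subsection{Bounding the regret from above}

The first lemma gives up the rewards in the top fraction $u$ of the tail, and bounds the remaining regret by the information collected.

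\begin{lemma}\label{lem:upper}
Let $\Phi$ have envelope $Z$, let $H>0$ and $u\in(0,1]$, and put $\bar\gamma=\max_{u\le s\le1}\gamma_B(s)$.
\begin{enumerate}
\item[(a)] If $B=\infty$ and $\mi(\Theta;\cF_{T+1})\le H$ under TS, then $\REG^{\mathrm{TS}}_\Phi\le KT\,G(u)+3\sqrt{\bar\gamma KTH}$.
\item[(b)] If $B=B_K$ and $\ent(\Theta)\le H$, then $\varepsilon$-TS with $\varepsilon=\frac12\min\{1,\sqrt{\bar\gamma KH/T}/B_K\}$ has regret at most $KT\,G(u)+12\sqrt{\bar\gamma KTH}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. It starts from the regret decomposition of~\cite{russo,neu,gouverneur}. The weighted Pinsker inequality of Bolley and Villani~\cite{bolley} lets us control the posterior tails on average only, in the spirit of the averaged information ratio of~\cite{gouverneur}. In part (b), uniform exploration keeps an exponential moment under control, as it does in~\cite{auer}.

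\begin{theorem}\label{th:upper}
Let $\Phi$ have envelope $Z$ and let $H>0$.
\begin{enumerate}
\item[(a)] If $\mi(\Theta;\cF_{T+1})\le H$ under TS, and in particular if $\ent(\Theta)\le H$, then $\REG^{\mathrm{TS}}_\Phi\le4KT\,\Psi_\infty(h)$.
\item[(b)] If $\ent(\Theta)\le H$, then $\varepsilon$-TS has regret at most $13KT\,\Psi_{B_K}(h)$, for some $\varepsilon$ that depends only on $Z,K,T$, and $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Psi=\Psi_B(h)>0$. If $h>1$, then $\Psi=\bE[Z]$ and every policy has regret at most $2B_KT=2KT\,G(1/K)\le2KT\Psi$.

Suppose that $h\le1$, and let $u$ be the largest point of $(0,1]$ with $G(u)\le\Psi$. For $s>u$ we have $G(s)>\Psi$, so the definition of $\Psi$ forces $h\gamma_B(s)\le\Psi^2$. This also holds at $s=u$: by continuity if $u<1$, and because $h\gamma_B(1)\le G(1)^2$ if $u=1$. Therefore $\sqrt{\bar\gamma KTH}=KT\sqrt{h\bar\gamma}\le KT\Psi$, and Lemma~\ref{lem:upper} gives both claims.
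\end{proof}

\subsection{Bounding the regret from below}

\begin{theorem}\label{th:lower}
Let $(\mathfrak R,B)$ be either $(\RTS,\infty)$ or $(\ROPT,B_K)$.
\begin{enumerate}
\item[(a)] Under~\eqref{eq:range}, $\mathfrak R\ge2^{-17}KT\,\Psi_B(h)$.
\item[(b)] For every fixed $K\ge2$ and $H\ge1$,
\[
\liminf_{T\to\infty}\frac{\mathfrak R}{\sqrt{KTH}}\ge2^{-11}\sup_{0<s\le1}\sqrt{\gamma_B(s)}.
\]
\end{enumerate}
These bounds are attained by problems with finitely many contexts and parameters, with non-negative rewards, and with envelope $Z$ conditionally on each value of $\Theta$.
\end{theorem}

In our construction one action is safe and uninformative, as in apple tasting~\cite{helmbold}. A null model is compared with a mixture of many planted alternatives, an idea also used for bounded losses with expert advice~\cite{ito,chase}. The new element is to fit the size of the jackpots, their frequency, and a background of unpredictable jackpots to a given level $s$ of the tail.

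\subsubsection{The construction}
Fix $s\in(0,1]$ and $H\ge1$. Write $b=b(s)$ and set
\[
\kappa=\frac{b}{M(s)},\qquad L=\log\frac{e\kappa}{s},\qquad p_0=\sqrt{\frac{h}{\kappa L}},\qquad
N=\big\lceil\max\{(KT)^8,e^H\}\big\rceil,\qquad\alpha=\frac{0.3\,H}{\log N}.
\]
Then $s\le\kappa\le1$, $L\ge1$, $\alpha\le0.3$, and $b\,p_0=\sqrt{h\gamma_B(s)}$. Let $p$ satisfy
\begin{equation}\label{eq:p}
\frac{64}{KT}\le p\le\min\Big\{\frac1K,\ \frac{s}{4\kappa},\ \frac{p_0}{4\alpha}\Big\}.
\end{equation}
Finally, put $r=s/4$, $\delta=(\kappa-r)/(1-p)$, and $c=\frac12\min\{M(s),B_K\}$. Since $p\kappa\le r$, we have $0<\delta\le\kappa$ and $p\delta\le r$. The problem is defined as follows.

\begin{itemize}
\item \emph{Prior.} The parameter equals $0$ with probability $1-\alpha$ and is otherwise uniform on $[N]$. Hence $\ent(\Theta)\le\log2+0.3H\le H$.
\item \emph{Contexts.} A context is an independent pair $(J,\xi)$. The index $J$ is uniform on $[K]$, and $\xi\in\{0,1\}^{N\times K}$ has independent $\mathrm{Ber}(p)$ entries. Action $J$ is \emph{safe} and the others are \emph{risky}. A risky action $a$ is \emph{good} under $\theta\in[N]$ if $\xi_{\theta,a}=1$. No action is good under $\theta=0$.
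\item \emph{Rewards.} The safe action pays $Y\,v(U/K)$ with $Y\sim\mathrm{Ber}(c/B_K)$. A risky action $a$ pays $Y\,v(sU)$, where
\[
Y\sim\mathrm{Ber}(r)\ \text{ if }\theta=0,\qquad Y\sim\mathrm{Ber}\big(r+\delta(\xi_{\theta,a}-p)\big)\ \text{ if }\theta\in[N].
\]
In both cases $U$ is independent of everything else.
\end{itemize}

Under each $\theta$, a risky action has $Y=1$ with probability $r$ on average over $\xi$. By~\eqref{eq:top}, for every $a$ and $z\ge0$,
\[
\bP[R_1(a)>z\mid\Theta=\theta]\le\Big(\frac1K\cdot\frac12\cdot K+\frac rs\Big)\bP[Z>z]\le\bP[Z>z].
\]
So the problem has envelope $Z$ under each parameter.

A good action has $Y\sim\mathrm{Ber}(\kappa)$ and mean reward $b$. The safe action has mean $c\le b/2$. Every other action has mean at most $rM(s)=G(s)/4\le c/2$. The optimal action is therefore a good one if there is one, and the safe one otherwise.

Call a round a \emph{false alarm} if a risky action is played while the safe one is optimal. Call it a \emph{miss} if the safe action is played while a risky one is optimal. If $\FA$ and $\MISS$ are the expected numbers of such rounds, then
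\begin{equation}\label{eq:mistakes}
\REG_\Phi(\varphi)\ge\frac c2\,\FA+\frac b2\,\MISS .
\end{equation}

\begin{lemma}\label{lem:lower}
Under~\eqref{eq:p}, every policy has $\FA+\MISS\ge\alpha KpT/128$.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. Its main point is that seeing $\xi$ before acting does not help the policy to aim at good actions.

\subsubsection{Choice of the parameters}
We can now prove the lower bounds.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We first show that~\eqref{eq:p} implies
\begin{equation}\label{eq:lower}
\mathfrak R\ge\alpha\,b\,KpT/512 .
\end{equation}
If $B=B_K$, then $c=b/2$, and this follows from~\eqref{eq:mistakes} and Lemma~\ref{lem:lower}. If $B=\infty$, false alarms may be cheap, so we use a property of TS. With $J_t$ the safe action of round $t$,
\[
\FA-\MISS=\sum_{t=1}^T\big(\bP[A^\star_t=J_t]-\bP[A_t=J_t]\big)=0 .
\]
Hence $\MISS\ge\alpha KpT/256$, and~\eqref{eq:lower} follows again.

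For part (b), fix $s$ and take $p=p_0/(4\alpha)$. This is of order $T^{-1/2}\log T$, so~\eqref{eq:p} holds for large $T$. Then~\eqref{eq:lower} reads $\mathfrak R\ge2^{-11}\sqrt{\gamma_B(s)KTH}$, and $s$ was arbitrary.

For part (a), note that $H\ge1$ and $h\le K^{-2}$. There is an $s$ such that
\begin{equation}\label{eq:s}
\tfrac12\Psi_B(h)\le\sqrt{h\gamma_B(s)}\le G(s).
\end{equation}
Indeed, start from a point where both $G$ and $\sqrt{h\gamma_B}$ are at least $\Psi_B(h)/2$. If the second inequality fails there, move to the right until it becomes an equality. This must happen because the inequality holds at $s=1$, and $G$ does not decrease on the way.

Take $p=p_0/4$. We check~\eqref{eq:p}. Clearly $p\le p_0/(4\alpha)$. By~\eqref{eq:s}, $p_0\le G(s)/b=s/\kappa$, so $p\le s/(4\kappa)$. If $\kappa=1$, then $p_0\le\sqrt h\le1/K$. If $\kappa<1$, then $b=B_K$ and $s<1/K$, so $p_0\le G(1/K)/B_K=1/K$.

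For the lower bound on $p$, put $y=s/\kappa\le1$. From $y\ge p_0\ge\sqrt{h/L}$ we get $h\le y^2\log(e/y)\le y$. Thus
\[
L=\log(e/y)\le\log(e/h)\le1+\log(KT)\le2H .
\]
It follows that $p^2\ge h/(32H)=1/(32KT)$, and so $p\ge64/(KT)$ because $KT\ge2^{17}$.

Finally, $N+1\le e^{9H}$ gives $\alpha\ge1/30$. By~\eqref{eq:lower} and~\eqref{eq:s}, $\mathfrak R\ge KT\,\Psi_B(h)/(30\cdot8\cdot512)\ge2^{-17}KT\,\Psi_B(h)$.
\end{proof}

\subsection{Tail conditions that hold after every history}\label{sec:history}

The hypothesis of~\cite[Lemma 1]{gouverneur} differs from Definition~\ref{def:envelope}. It concerns the centered reward, and it must hold after every history. It is stated for the reward collected by TS, and its proof applies it to each action. The next example satisfies both versions with the tail of $Z$ in place of the Gaussian one. Centering leaves the cost of exploration unrestricted, so here the obstruction applies to all policies.

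\begin{proposition}\label{prop:history}
For all integers $m\ge1$ and $n\ge2$, there is a problem with two actions, deterministic rewards, and horizon $T=mn^2$ with the following properties. If $R$ is $R_t(1)$, $R_t(2)$, or the reward collected by TS in round $t$, then after every history
\begin{equation}\label{eq:history}
\bP_t\big[|R-\bE_t[R]|>z\big]\le\bP[Z>z]\qquad\text{for all }z\ge\bE[Z].
\end{equation}
Moreover, every policy has
\[
\REG_\Phi(\varphi)\ge\frac{v(1/n)}{8\sqrt{\log(en)}}\,\sqrt{T\,\ent(\Theta)} .
\]
The factor in front of $\sqrt{T\,\ent(\Theta)}$ is unbounded in $n$ unless $Z$ is sub-Gaussian.
\end{proposition}

\begin{proof}
Let $z_n=v(1/n)$, which we may assume to be positive. The contexts are uniform on $[m]\times[n]$. The parameter has independent coordinates $\Theta_1,\dots,\Theta_m$, each equal to $0$ with probability $1/2$ and otherwise uniform on $[n]$. Thus $\ent(\Theta)\le m\log(en)$. In context $(i,j)$, action $1$ pays $z_n/2$ and action $2$ pays $z_n\one\{\Theta_i=j\}$.

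The posterior probability of $\Theta_i=j$ is $0$, $1$, or $1/(n+k)$, where $k$ counts the contexts $(i,j')$ in which action $2$ has not been tried. So, under $\bP_t$, each of the three rewards lies in $[0,z_n]$ and equals a constant outside an event of probability at most $1/n$. That constant is within $z_n/n\le\bE[Z]$ of the mean. Since $\bP[Z>z]>1/n$ for $z<z_n$, this proves~\eqref{eq:history}.

Fix $(i,j)$ and let $V$ be the number of visits to this context. Condition on the contexts, the policy's randomness, and the other coordinates of $\Theta$. The runs with $\Theta_i=0$ and $\Theta_i=j$ agree until action $2$ is first played at $(i,j)$. If this happens, the first run loses $z_n/2$ there. If it never happens, the second run loses $Vz_n/2$ there. The two runs have prior weights $1/2$ and $1/(2n)$, so the expected regret at $(i,j)$ is at least
\[
\frac{z_n}4\,\bE\big[\min\{1,V/n\}\big]\ge\frac{z_n}4\,\bE\Big[\frac Vn-\frac{V^2}{4n^2}\Big]\ge\frac{z_n}8 .
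\]
The last step uses $\bE[V]=n$ and $\bE[V^2]\le2n^2$. Summing over the $mn=\sqrt{mT}$ contexts gives the regret bound.

Finally, if $v(1/n)=O(\sqrt{\log(en)})$, then $v(s)=O(\sqrt{\log(e/s)})$ by monotonicity, and $Z$ is sub-Gaussian.
\end{proof}

\section{Applications}\label{sec:applications}

To evaluate the rates we use that, for every $s_0\in(0,1]$,
\begin{equation}\label{eq:evaluate}
\min\Big\{G(s_0),\sqrt{h\gamma_B(s_0)}\Big\}\le\Psi_B(h)\le\max\Big\{G(s_0),\ \max_{s\ge s_0}\sqrt{h\gamma_B(s)}\Big\}.
\end{equation}

\subsection{The thresholds for square-root regret}

The bound of~\cite[Corollary 1]{gouverneur} grows as $\sqrt T$. The next corollary identifies all the envelopes for which this growth is possible.

\begin{corollary}\label{cor:threshold}
Fix $Z$, $K\ge2$, and $H\ge1$, and let $T\to\infty$. Then
\[
\RTS=O(\sqrt T)\iff Z\text{ is sub-Gaussian},\qquad
\ROPT=O(\sqrt T)\iff Z\text{ is sub-exponential}.
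\]
\end{corollary}

\begin{proof}
Since $\Psi_B(h)\le\sqrt{h\sup_s\gamma_B(s)}$, Theorems~\ref{th:upper} and~\ref{th:lower}(b) show that the regret is $O(\sqrt T)$ exactly when $\gamma_B$ is bounded.

The variable $Z$ is sub-Gaussian exactly when $v(s)=O(\sqrt{\log(e/s)})$, and sub-exponential exactly when $v(s)=O(\log(e/s))$. In both statements $v$ can be replaced by $M$. This follows from $v\le M$, Jensen's inequality, and $\bE[\log(e/(sU))]=\log(e/s)+1$. The claim for $\gamma_\infty$ is now immediate.

By continuity, $\gamma_{B_K}$ can be unbounded only near zero. For $s\le1/K$,
\begin{equation}\label{eq:gammaK}
\gamma_{B_K}(s)=\frac{B_K\,M(s)}{\log(e/s)-\log(M(s)/B_K)} .
\end{equation}
The denominator is at most $\log(e/s)$, so boundedness implies $M(s)=O(\log(e/s))$. Conversely, this growth makes the denominator $(1-o(1))\log(e/s)$ as $s\to0$, so $\gamma_{B_K}$ is bounded.
\end{proof}

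For a sub-Gaussian $Z$ we have $\Psi_\infty(h)\le\sqrt{h\sup_s\gamma_\infty(s)}$, while $s_0=1$ gives $\Psi_B(h)\ge\sqrt h\,\bE[Z]$ for $h\le1$. As $\ROPT\le\RTS$, this yields the first row of Table~\ref{tab:rates}.

\subsection{Rewards with exponential tails}

Laplace likelihoods are treated in~\cite[Corollary 2]{gouverneur} under the additional assumption that the rewards are bounded. If only an exponential tail is known, TS already loses an unbounded factor against the best policy.

\begin{corollary}
If $\bP[Z>z]=e^{-z}$ and~\eqref{eq:range} holds, then
\[
\RTS\asymp\sqrt{KTH\log(KT/H)}\qquad\text{and}\qquad\ROPT\asymp\sqrt{KTH\log K}.
\]
\end{corollary}

\begin{proof}
Here $M(s)=\gamma_\infty(s)=\log(e/s)$ and $B_K=\log(eK)$. For TS, use~\eqref{eq:evaluate} with $s_0=\sqrt{h/\log(1/h)}$; both sides are of order $\sqrt{h\log(1/h)}$. For the best policy,~\eqref{eq:gammaK} and $\log y\le y/e$ give $\gamma_{B_K}\le2B_K$ on $(0,1/K]$, and $\gamma_{B_K}\le B_K$ elsewhere. The choice $s_0=1/K$ gives $\Psi_{B_K}(h)\ge\sqrt{hB_K}$, since $h\le K^{-2}$. Now apply~\eqref{eq:main}.
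\end{proof}

\subsection{Rewards with a bounded moment}

Without contexts, a bounded moment of order $q\in(1,2]$ gives regret $\tilde O(T^{1/q})$, so moments beyond the second do not affect the exponent~\cite{bubeck}. With contexts every moment matters, and TS is polynomially suboptimal for every $q>1$.

\begin{corollary}\label{cor:moment}
Let $q>1$, and replace the envelope condition in Definition~\ref{def:envelope} by $\max_a\bE[|R_1(a)|^q]\le1$. Assume~\eqref{eq:range} and put $\rho=KH/(T\log(KT/H))$. Then
\[
\RTS\asymp_q K^{1/q}\,T\,\rho^{\frac{q-1}{2q}}\qquad\text{and}\qquad\ROPT\asymp_q K^{1/q}\,T\,\rho^{\frac{q-1}{2q-1}} .
\]
\end{corollary}

\begin{proof}
By Markov's inequality, these problems have the envelope $Z=U^{-1/q}$, for which $M(s)=\frac{q}{q-1}s^{-1/q}$. Hence
\[
\gamma_\infty(s)\asymp_q\frac{s^{-2/q}}{\log(e/s)},\qquad\text{and}\qquad\gamma_{B_K}(s)\asymp_q\frac{(K/s)^{1/q}}{\log(e/s)}\ \text{ for }s\le1/K.
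\]
Both functions are non-increasing on $(0,1]$ up to a factor that depends on $q$.

Take $s_0=\rho^{1/2}/K$ if $B=\infty$, and $s_0=\rho^{q/(2q-1)}/K$ if $B=B_K$. As $\rho=K^2h/\log(1/h)\le1$, in both cases $s_0\le1/K$ and $\log(e/s_0)\asymp\log(1/h)$. Substitution gives $h\gamma_B(s_0)\asymp_q s_0^{2-2/q}\asymp_q G(s_0)^2$. By~\eqref{eq:evaluate},
\[
KT\,\Psi_B(h)\asymp_q K^{1/q}\,T\,(Ks_0)^{(q-1)/q},
\]
and Theorem~\ref{th:upper} gives the upper bounds.

For the lower bounds, let $Z'$ equal $(2s_0)^{-1/q}$ with probability $s_0$, equal $(K/2)^{1/q}$ with probability $1/K-s_0$, and vanish otherwise. Then $\bE[(Z')^q]\le1$, so every problem with envelope $Z'$ is admissible. The values $M(s_0)$ and $B_K$ of $Z'$ are again of order $s_0^{-1/q}$ and $K^{1/q}$. The left side of~\eqref{eq:evaluate} therefore keeps its order, and Theorem~\ref{th:lower}(a) applies.
\end{proof}

\subsection{Minimax regret for finite model classes}

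The rates for the best policy do not depend on the Bayesian formulation. Consider a known finite class $\cO$ of reward models with a common context distribution, each model having envelope $Z$. Its minimax regret is the infimum over policies of the largest expected regret over $\theta\in\cO$.

\begin{corollary}
If $9\log(KT)\le H\le T/K$ and $T\ge2^{16}$, then the supremum of the minimax regret over such classes with $\log|\cO|\le H$ is of order $KT\,\Psi_{B_K}(h)$, with universal constants.
\end{corollary}

\begin{proof}
The regret vectors of randomized policies form a bounded convex subset of $\mathbb R^{\cO}$. By the minimax theorem, the minimax regret equals the supremum over priors of the optimal Bayesian regret. Every prior gives a problem with envelope $Z$ and entropy at most $H$, so Theorem~\ref{th:upper}(b) gives the upper bound. For the lower bound, use the problem of Theorem~\ref{th:lower}(a) with $H/9$ in place of $H$. It has $N+1\le e^H$ parameters, and $\Psi_{B_K}(h/9)\ge\Psi_{B_K}(h)/3$.
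\end{proof}

Applying this to the two envelopes in the proof of Corollary~\ref{cor:moment} gives the following. With two actions, polynomially many models, and a bounded second moment, the worst-case minimax regret is $T^{2/3}$ up to logarithms.

\section{Conclusion}

We determined how the tail of the rewards affects the worst-case regret in contextual bandits. The sub-Gaussian tails of~\cite{gouverneur} are exactly those for which TS keeps its $\sqrt T$ guarantee. Under an envelope on the uncentered rewards, uniform exploration extends the guarantee to sub-exponential tails, and no policy extends it further. For heavier tails, the same modification of TS remains optimal up to a universal constant.

The matching rates in~\eqref{eq:main} require $H\ge\log(KT)$. For a fixed entropy we determined the two thresholds, but not the exact rates beyond them. Our constructions also impose no low-dimensional structure, so the corresponding thresholds for the linear setting of~\cite[Lemma 2]{gouverneur} remain open.

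\begin{thebibliography}{99}
\bibitem{langford} J. Langford and T. Zhang, ``The epoch-greedy algorithm for contextual multi-armed bandits,'' in \emph{NeurIPS}, 2007.
\bibitem{thompson} W. R. Thompson, ``On the likelihood that one unknown probability exceeds another in view of the evidence of two samples,'' \emph{Biometrika}, vol. 25, 1933.
\bibitem{russo} D. Russo and B. Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{neu} G. Neu, J. Olkhovskaya, M. Papini, and L. Schwartz, ``Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits,'' in \emph{NeurIPS}, 2022.
\bibitem{gouverneur} A. Gouverneur, B. Rodr\'iguez-G\'alvez, T. J. Oechtering, and M. Skoglund, ``Thompson sampling regret bounds for contextual bandits with sub-Gaussian rewards,'' arXiv:2304.13593, 2023.
\bibitem{agarwal} A. Agarwal, M. Dud\'ik, S. Kale, J. Langford, and R. E. Schapire, ``Contextual bandit learning with predictable rewards,'' in \emph{AISTATS}, 2012.
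\bibitem{shufaro} I. Shufaro, N. Merlis, N. Weinberger, and S. Mannor, ``On bits and bandits: Quantifying the regret-information trade-off,'' in \emph{ICLR}, 2025.
\bibitem{bubeck} S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, ``Bandits with heavy tail,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{shibukawa} Y. Shibukawa and S. Ito, ``Prediction with expert advice under heavy-tailed losses,'' arXiv:2610.14904, 2026.
\bibitem{ye} C. Ye, Y. Jin, A. Agarwal, and T. Zhang, ``Catoni contextual bandits are robust to heavy-tailed rewards,'' arXiv:2502.02486, 2025.
\bibitem{genalti} G. Genalti and A. M. Metelli, ``Parameter-free heavy-tailed bandits,'' arXiv:2607.29460, 2026.
\bibitem{dubey} A. Dubey and A. Pentland, ``Thompson sampling on symmetric $\alpha$-stable bandits,'' arXiv:1907.03821, 2019.
\bibitem{zhu} Y. Zhu, J. C. Duchi, and B. Van Roy, ``Prior diffusiveness and regret in the linear-Gaussian bandit,'' arXiv:2601.02022, 2026.
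\bibitem{bolley} F. Bolley and C. Villani, ``Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities,'' \emph{Ann. Fac. Sci. Toulouse Math.}, vol. 14, no. 3, 2005.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol. 32, no. 1, 2002.
\bibitem{helmbold} D. P. Helmbold, N. Littlestone, and P. M. Long, ``Apple tasting,'' \emph{Inf. Comput.}, vol. 161, no. 2, 2000.
\bibitem{ito} S. Ito, ``On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice,'' in \emph{NeurIPS}, 2024.
\bibitem{chase} Z. Chase, S. Ito, and I. Mehalel, ``A tight lower bound for non-stochastic multi-armed bandits with expert advice,'' arXiv preprint, 2025.
\bibitem{gray} R. M. Gray, \emph{Entropy and Information Theory}. Springer, 2011.
\bibitem{ingster} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
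\end{thebibliography}

\appendices
\section{Proofs of lemmata}\label{app:proofs}

We use two published inequalities. Let $P$ and $Q$ be probability measures and let $f$ be bounded and measurable. The Donsker--Varadhan inequality~\cite{gray} states that
\begin{equation}\label{eq:dv}
P[f]\le\kl(P\|Q)+\log Q[e^f].
\end{equation}
The weighted Pinsker inequality~\cite[Theorem 2.1]{bolley} gives
\begin{equation}\label{eq:bv}
|P[f]-Q[f]|\le\sqrt{2\big(1+\log Q[e^{f^2}]\big)\,\kl(P\|Q)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We treat both parts together, with $\varepsilon=0$ in part (a). Put $W=\sqrt{\bar\gamma KTH}$. In part (b), if $W>B_KT$, the regret is at most $2B_KT\le2W$. So we may assume there that $\varepsilon=W/(2B_KT)$.

\emph{Step 1: regret and information.}
Fix a round $t$, which we omit from the notation. Let $p_a=\bP_t[A_t^\star=a]$ and $\pi_a=\bP_t[A_t=a]$, so that $\pi_a\ge\max\{p_a/2,\varepsilon/K\}$. Let $Q_a$ be the law of $R_t(a)$ under $\bP_t$. Let $P_a$ be its law given also that $A^\star_t=a$, with $P_a=Q_a$ if $p_a=0$. Write $D_a=\kl(P_a\|Q_a)$, and let $\mi_t$ denote mutual information under $\bP_t$.

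Under $\bP_t$, the action $A_t$ is independent of $\Theta$ and of the rewards $R_t(\cdot)$, and $A^\star_t$ is a function of $\Theta$. By data processing,
\[
\mi_t(\Theta;R_t(A_t)\mid A_t)=\sum_a\pi_a\,\mi_t(\Theta;R_t(a))\ge\sum_a\pi_a\,\mi_t(A_t^\star;R_t(a))\ge\sum_a\pi_ap_aD_a .
\]
The chain rule then gives
\begin{equation}\label{eq:information}
\bE\Big[\sum_{t,a}\pi_ap_aD_a\Big]\le\mi(\Theta;\cF_{T+1})\le H .
\end{equation}
For a function $f$, define $\Sigma(f)=\bE\big[\sum_{t,a}p_a(P_a[f]-Q_a[f])\big]$. Separating the two components of $\pi_a$ and using~\eqref{eq:max} for the uniform one, the regret is at most
\begin{equation}\label{eq:decomposition}
(1-\varepsilon)\,\Sigma(\mathrm{id})+2\varepsilon B_KT .
\end{equation}
By the tower rule and the envelope condition, every non-decreasing $g\ge0$ satisfies
\begin{equation}\label{eq:tower}
\bE\big[Q_a[g(|\cdot|)]\big]=\bE[g(|R_t(a)|)]\le\int_0^1g(v(s))\,ds .
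\end{equation}

Let $u_1=u$ in part (a) and $u_1=\max\{u,1/K\}$ in part (b). With $\mathrm{clip}_z$ the projection onto $[-z,z]$, split the identity as $f_1+f_2+f_3$, where
\[
f_1=\mathrm{clip}_{v(u_1)},\qquad f_2=\mathrm{clip}_{v(u)}-\mathrm{clip}_{v(u_1)},\qquad f_3=\mathrm{id}-\mathrm{clip}_{v(u)} .
\]
Each $|f_i(y)|$ is a non-decreasing function of $|y|$.

\emph{Step 2: the largest rewards.}
We have
\[
p_a(P_a[f_3]-Q_a[f_3])=\bE_t\big[(\one\{A_t^\star=a\}-p_a)f_3(R_t(a))\big]\le Q_a[|f_3|].
\]
By~\eqref{eq:tower}, $\Sigma(f_3)\le KT\int_0^u(v(s)-v(u))\,ds\le KT\,G(u)$.

\emph{Step 3: the smallest rewards.}
For $s\ge u_1$ we have $\gamma_B(s)=\gamma_\infty(s)$, so $v(s)^2\le M(s)^2\le\bar\gamma\log(e/s)$. Hence $f_1(v(s))^2=v(\max\{s,u_1\})^2\le\bar\gamma\log(e/s)$ for all $s$. Put $C_a=1+\log Q_a[\exp(f_1^2/(2\bar\gamma))]$. Jensen's inequality and~\eqref{eq:tower} give
\[
\bE[C_a]\le1+\log\int_0^1\sqrt{e/s}\,ds=1+\log(2\sqrt e)<2.2 .
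\]
Apply~\eqref{eq:bv} to $f_1/\sqrt{2\bar\gamma}$, and then the Cauchy--Schwarz inequality:
\[
\Sigma(f_1)\le\bE\Big[\sum_{t,a}2\sqrt{\bar\gamma\,C_a\,p_a^2D_a}\Big]\le2\sqrt{2.2\,\bar\gamma KT\ \bE\Big[\sum_{t,a}p_a^2D_a\Big]} .
\]
In part (a), $p_a=\pi_a$, so~\eqref{eq:information} gives $\Sigma(f_1)\le3W$. As $f_2=0$ there, part (a) is proved. In part (b), $p_a\le2\pi_a$ gives $\Sigma(f_1)\le4.2W$.

\emph{Step 4: the intermediate rewards.}
In part (b), $f_2=0$ unless $u<1/K$, which we now assume. Let $\lambda=B_K/(2\bar\gamma)$. For $s\in[u,1/K]$ we have $b(s)=B_K$, so $\gamma_{B_K}(s)\le\bar\gamma$ means that $\lambda M(s)\le\frac12\log(eB_K/G(s))$.

The value $f_2(v(s))$ is zero for $s\ge1/K$. For $s<1/K$ it is at most $v(\max\{s,u\})$, and therefore
\[
f_2(v(s))\le v(s)\qquad\text{and}\qquad e^{\lambda f_2(v(s))}\le\sqrt{eB_K/G(s)} .
\]
Using $e^y-1\le ye^y$, $G'=v$ almost everywhere, and $G(1/K)=B_K/K$, we obtain from~\eqref{eq:tower} that
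\begin{equation}\label{eq:mgf}
\bE\big[Q_a[e^{\lambda|f_2|}-1]\big]\le\lambda\int_0^{1/K}v(s)\sqrt{\frac{eB_K}{G(s)}}\,ds=2\lambda B_K\sqrt{e/K}\le2.5\,\lambda B_K .
\end{equation}

Put $\lambda_a=\lambda\varepsilon/(K\pi_a)\le\lambda$. By~\eqref{eq:dv}, the bound $\log y\le y-1$, and the exponential series,
\[
\lambda_a(P_a[f_2]-Q_a[f_2])\le D_a+Q_a[e^{\lambda_af_2}-1-\lambda_af_2]\le D_a+\frac{\lambda_a^2}{\lambda^2}\,Q_a[e^{\lambda|f_2|}-1].
\]
Multiplying by $p_a/\lambda_a$ and using $p_a\le2\pi_a$ yields
\[
p_a(P_a[f_2]-Q_a[f_2])\le\frac{K}{\lambda\varepsilon}\,\pi_ap_aD_a+\frac{2\varepsilon}{K\lambda}\,Q_a[e^{\lambda|f_2|}-1].
\]
By~\eqref{eq:information} and~\eqref{eq:mgf},
\[
\Sigma(f_2)\le\frac{2\bar\gamma KH}{\varepsilon B_K}+5\varepsilon B_KT=6.5\,W .
\]
Since $2\varepsilon B_KT=W$, the bound~\eqref{eq:decomposition} is at most $KT\,G(u)+(4.2+6.5+1)W$. This proves part (b).
\end{proof}

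\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Write $\bP^\theta$ and $\bE^\theta$ for conditioning on $\Theta=\theta$, and let $\bar\bP=\frac1N\sum_{\theta\in[N]}\bP^\theta$. Put $n=\lfloor\alpha KpT/32\rfloor$, and let $\cE$ be the event that the policy plays at most $n$ risky actions. In Steps 1--3 we show that
\begin{equation}\label{eq:detection}
\bar\bP[\cE]\ge\bP^0[\cE]-1/4 .
\end{equation}
The argument is a sequential form of the truncated likelihood ratio method from detection theory~\cite{ingster}.

To prove~\eqref{eq:detection}, modify the policy so that it plays safe from the moment it asks for an $(n+1)$-st risky action. The event that it never asks has the same probability as $\cE$ under every parameter, and we keep the name $\cE$ for it. It is determined by the \emph{record} of the modified run, which consists of the policy's random seed and the variables $(J_t,\xi^t,A_t,Y_t,U_t)_{t\le T}$. Here $(J_t,\xi^t)$ is the context, and $Y_t,U_t$ generate the collected reward. If $n=0$, the law of the record does not depend on $\theta$, so we assume that $n\ge1$.

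Let $S_t=\one\{A_t\ne J_t\}$, so that $\sum_tS_t\le n$. The likelihood ratio of $\bP^\theta$ to $\bP^0$ for the first $t$ rounds of the record satisfies $\Lambda_0(\theta)=1$ and
\begin{equation}\label{eq:ratio}
\Lambda_t(\theta)=\Lambda_{t-1}(\theta)\Big(1+S_t\,\delta\,(\xi^t_{\theta,A_t}-p)\,\frac{Y_t-r}{r(1-r)}\Big).
\end{equation}
Let $\tau_\theta$ be the first $t$ with $\Lambda_t(\theta)>N^{1/4}$, and let $\tau_\theta=\infty$ if there is none.

\emph{Step 1: the context gives almost no guidance.}
Define
\[
\Delta_{t,a}=\frac1N\sum_{\theta\in[N]}\one\{\tau_\theta\ge t\}\,\Lambda_{t-1}(\theta)\,(\xi^t_{\theta,a}-p).
\]
The weights $\one\{\tau_\theta\ge t\}\Lambda_{t-1}(\theta)$ are at most $N^{1/4}$ and are determined before round $t$. The entries of $\xi^t$ are independent of each other and of the past. Hence $\bE^0[\Delta_{t,a}^2]\le pN^{-1/2}$. As $Kp\le1$, it follows that $\bE^0[\max_a|\Delta_{t,a}|]\le N^{-1/4}$. Therefore
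\begin{equation}\label{eq:eta}
\eta:=\bE^0\Big[\sum_tS_t|\Delta_{t,A_t}|\Big]\le TN^{-1/4}\le\frac1{K^2T}\le\frac p{128}.
\end{equation}

\emph{Step 2: the likelihood ratio of the true parameter rarely becomes large.}
Consider the factor in~\eqref{eq:ratio} in a risky round. It equals $\kappa/r$ if $\xi^t_{\theta,A_t}=Y_t=1$. It is at most $1+2p\kappa$ if both are zero, and at most one otherwise. Since $\log(\kappa/r)\le2L$, its logarithm is at most the non-negative quantity $2L\,\xi^t_{\theta,A_t}Y_t+2p\kappa$. Under $\bP^\theta$, a good action has $Y_t=1$ with probability $\kappa$. Markov's inequality thus gives
\[
\frac{\log N}4\ \bP^\theta[\tau_\theta\le T]\le2\kappa L\ \bE^\theta\Big[\sum_t\one\{\tau_\theta\ge t\}S_t\,\xi^t_{\theta,A_t}\Big]+2p\kappa n .
\]
Given the earlier record, the context and the action of round $t$ have the same law under all parameters. Changing measure on the first $t-1$ rounds gives
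\[
\frac1N\sum_{\theta\in[N]}\bE^\theta\Big[\sum_t\one\{\tau_\theta\ge t\}S_t(\xi^t_{\theta,A_t}-p)\Big]=\bE^0\Big[\sum_tS_t\Delta_{t,A_t}\Big]\le\eta .
\]
Also, $p\le p_0/(4\alpha)$ implies
\[
\kappa Lpn\le\frac{\alpha\kappa LKTp^2}{32}\le\frac{H}{512\,\alpha}\le\frac{\log N}{128}.
\]
Combining the last three displays with~\eqref{eq:eta}, $L\ge1$, and $n\ge1$, we get
\begin{equation}\label{eq:tau}
\frac1N\sum_{\theta\in[N]}\bP^\theta[\tau_\theta\le T]\le\frac{8\kappa L(pn+\eta)+8p\kappa n}{\log N}\le\frac{17\,\kappa Lpn}{\log N}\le\frac{17}{128}.
\end{equation}

\emph{Step 3: the stopped mixture is close to the null.}
Let $\bar\Lambda_t=\frac1N\sum_{\theta\in[N]}\Lambda_{t\wedge\tau_\theta}(\theta)$. By~\eqref{eq:ratio},
\[
\bar\Lambda_t-\bar\Lambda_{t-1}=S_t\,\delta\,\Delta_{t,A_t}\,\frac{Y_t-r}{r(1-r)} .
\]
In a risky round under $\bP^0$, the last factor has conditional absolute mean $2$. Hence $\bE^0[|\bar\Lambda_T-1|]\le2\eta$. For each $\theta\in[N]$,
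\[
\bP^\theta[\cE]\ge\bE^0\big[\one_\cE\one\{\tau_\theta>T\}\Lambda_T(\theta)\big]\ge\bE^0\big[\one_\cE\Lambda_{T\wedge\tau_\theta}(\theta)\big]-\bP^\theta[\tau_\theta\le T],
\]
because $\bE^0[\one\{\tau_\theta\le T\}\Lambda_{\tau_\theta}(\theta)]=\bP^\theta[\tau_\theta\le T]$. Averaging over $\theta$ and using~\eqref{eq:tau} gives $\bar\bP[\cE]\ge\bP^0[\cE]-2\eta-17/128$. With~\eqref{eq:eta}, this proves~\eqref{eq:detection}.

\emph{Step 4: counting mistakes.}
We return to the original policy. Suppose first that $\bP^0[\cE]\le1/2$. Under $\theta=0$ every risky action is a false alarm, so
\[
\FA\ge(1-\alpha)\,\frac{n+1}2\ge\frac{\alpha KpT}{128}.
\]

Otherwise, $\bar\bP[\cE]\ge1/4$ by~\eqref{eq:detection}. Let $\cE_t\supseteq\cE$ be the event that at most $n$ risky actions are played before round $t$. Under each $\theta\in[N]$, independently of $\cE_t$, round $t$ offers a good action with probability $1-(1-p)^{K-1}\ge Kp/4$. So, under $\bar\bP$, the expected number of rounds in which $\cE_t$ holds and a good action exists is at least $KpT/16$. The policy plays a risky action in at most $n+1$ of these rounds, and all the others are misses. Since $n\le KpT/64$ and $1\le KpT/64$,
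\[
\MISS\ge\alpha\Big(\frac{KpT}{16}-n-1\Big)\ge\frac{\alpha KpT}{32}.
\]
In both cases the lemma follows.
\end{proof}

\end{document}
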